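\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\renewcommand{\i}{\mathrm i}
\newcommand{\bx}{\mathbf x}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Universality and Exact Laws for the Worst-Case Complexity of the Conjugate Gradient Method on Square Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time of the conjugate gradient method is usually estimated through the condition number. For square random matrices we determine the running time itself, in exact arithmetic and for the worst right-hand side. Let $H$ be a real $N\times N$ matrix with independent centered entries of equal variance and sub-exponential tails. Let $T_\delta$ be the number of iterations that reduce the relative energy error for $H^\top H\bx=\bc$ to $\delta$ for every $\bc$. We couple $T_\delta$ with its Gaussian counterpart up to $N^{1-c}$ iterations. For fixed $\delta$, the ratio $T_\delta/N$ has a universal random limit in $(0,1)$, given by an extremal problem for entire functions on the hard edge process.

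For a Gaussian matrix, the worst-case error after $N-1$ iterations has exactly the law of $1/\cosh S_N$, where $S_N$ is an explicit random walk of variance $\log N+O(1)$. After a Gaussian perturbation of relative size at least $N^{-1/8}$, the same law holds for $H$ up to a polynomially small error. Such perturbed matrices need all $N$ iterations with probability of order $(\log N)^{-1/2}$ when $\delta$ is fixed, and with probability tending to one when $\log(1/\delta)\gg\sqrt{\log N}$.
\end{abstract}

\tableofcontents

\section{Introduction}

The conjugate gradient method (CG) is the basic iterative solver for positive definite linear systems. Its cost is the number of iterations, and the textbook guarantee bounds this number by the condition number. That guarantee ignores the way CG adapts to the whole spectrum. The sharp guarantee for a given matrix, valid for all right-hand sides, is a polynomial minimax problem on its eigenvalues \cite{Gre79}.

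Average-case analysis and smoothed analysis \cite{ST04} ask how such guarantees behave on random input. Gaussian input is the most tractable, so one wants to know whether the answer is universal. Wang \cite{Wan22} studied this question quantitatively for the smallest singular value and the condition number of a square random matrix. A motivating application was that the worst-case number of CG iterations for a general matrix should be that of a Gaussian one. The discussion in \cite[Section 2.2]{Wan22} takes this number to be proportional to the condition number. However, the condition number gives only an upper bound, and for a square random matrix and a small tolerance that bound typically exceeds the dimension.

In this paper we study the iteration count itself. We prove that it is universal, find its limit law, and describe the final iterations. The very last one turns out to be exactly solvable in the Gaussian case.

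\subsection{Overview and contributions}

The smallest singular value of a square random matrix is well understood. Its Gaussian law is due to Edelman \cite{Ede88} and its universality to Tao and Vu \cite{TV10}. For rates of convergence and recent work on the lower tail, see \cite{Wan22,HC26}.

Universality of the running time of CG was observed numerically by Deift, Menon, Olver and Trogdon \cite{DMOT14}, for rectangular matrices and an independent right-hand side. Deift and Trogdon \cite{DT21} treated well-conditioned Wishart matrices. For a fixed right-hand side, Paquette and Trogdon \cite{PT23} gave exact Gaussian formulas at every iteration and proved universality over a bounded number of iterations. Ding and Trogdon \cite{DiT21} considered spiked models, and Menon and Trogdon \cite{MT16} proved smoothed upper bounds through the condition number. Square Wishart matrices were used in \cite{BHSW20} to obtain query lower bounds of order $N$ for linear regression.

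For the minimax problem, the closest work is that of Beckermann and Kuijlaars \cite{BK01}. They estimate the exponential rate of the error after $\tau N$ iterations from the limiting spectral density. For a square random matrix this rate is zero. The error is of order one, it is random, and it depends on the positions of individual singular values near the origin. To our knowledge its law was not known even for Gaussian matrices.

We obtain this law for general independent entries, including random signs. We also find that the worst-case error decays very slowly: with $n\ll N$ iterations left, it is only $\exp(-\Theta(\sqrt{\log(N/n)}))$. Our statements that resolve the last $N^{1-c}$ iterations require a small Gaussian perturbation. We do not treat rectangular matrices or rounding errors.

\subsection{Model and main results}

Let $H$ be an $N\times N$ matrix with independent real entries $H_{ij}=N^{-1/2}h_{ij}$ such that, for a constant $C_0$,
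\begin{equation}\label{e.model}
\E h_{ij}=0,\qquad \E h_{ij}^2=1,\qquad \P(|h_{ij}|>u)\le C_0\exp(-u^{1/C_0})\quad(u>1).
\end{equation}
Let $G$ and $G'$ have independent $\mathcal N(0,N^{-1})$ entries, with $G'$ independent of $H$. The smoothed matrix is $H^\eta=H+\eta G'$. We write $\sigma_1\le\dots\le\sigma_N$ for the singular values, $\lambda_j=\sigma_j^2$, and $\kappa=\sigma_N/\sigma_1$.

Put $W=H^\top H$. The $k$th CG iterate $\bx_k$ for $W\bx=\bc$ minimizes $\|\bx-\bx_k\|_W=\|H(\bx-\bx_k)\|$ over the span of $\bc,W\bc,\dots,W^{k-1}\bc$. The worst-case error is
\begin{equation}\label{e.def}
\cE_k(H):=\sup_{\bc\ne0}\frac{\|\bx-\bx_k\|_W}{\|\bx\|_W}=\min_{\deg p\le k,\ p(0)=1}\ \max_j|p(\lambda_j)|,
\end{equation}
where the equality is Greenbaum's theorem \cite{Gre79}. For singular $H$ we take the last expression as the definition. The worst-case iteration count is
\[
T_\delta(H):=\inf\{k:\cE_k(H)\le\delta\},\qquad 0<\delta<1 .
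\]
If $H$ is invertible, then $T_\delta\le N$. Chebyshev polynomials and products of polynomials give the classical bounds
\begin{equation}\label{e.cheb}
\cE_k\le 1/\cosh(2k/\kappa),\qquad \cE_{k+r}\le\cE_k\cE_r .
\end{equation}

In all statements $H$ satisfies \eqref{e.model}, $N$ is large, and $c>0$ is an absolute constant. The first theorem compares the entire convergence curve of the smoothed matrix with the Gaussian one.

\begin{theorem}\label{t.smooth}
Let $\eta\ge N^{-1/8}$. There is a coupling of $H^\eta$ and $G$ such that, with probability at least $1-N^{-c}$, for all $1\le n\le N$ and $n'=n-\lfloor N^{-c}n\rfloor$,
\[
\cE_{N-n'}(H^\eta)\le(1+N^{-c})\,\cE_{N-n}(G),\qquad \cE_{N-n'}(G)\le(1+N^{-c})\,\cE_{N-n}(H^\eta).
\]
\end{theorem}

The second theorem needs no perturbation.

\begin{theorem}\label{t.univ}
There is a coupling of $H$ and $G$ such that, with probability at least $1-N^{-c}$,
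\[
\sup_{0<\delta<1}|T_\delta(H)-T_\delta(G)|\le N^{1-c}.
\]
\end{theorem}

Let $0<\xi_1<\xi_2<\cdots$ be the real hard edge process, that is, the limit in law of $(N\sigma_j(G))_{j\ge1}$. The exponential type of an entire function $f$ is $\limsup_{|z|\to\infty}|z|^{-1}\log|f(z)|$. Define
\[
\Sigma_\delta:=\inf\big\{\text{type of } f:\ f\text{ even and entire},\ f(0)=1,\ |f(\xi_j)|\le\delta\text{ for all }j\big\}.
\]

\begin{theorem}\label{t.limit}
For each fixed $\delta\in(0,1)$,
\[
\frac{T_\delta(H)}N\ \Longrightarrow\ \Theta_\delta:=\Sigma_\delta-\frac{\Sigma_\delta^2}4 .
\]
The limit lies in $(0,1)$ almost surely and is not constant.
\end{theorem}

We next turn to the final $o(N)$ iterations. Let $\mathcal B$ be a standard Brownian motion and $Z$ a standard normal variable.

\begin{theorem}\label{t.BM}
Let $\ell=\ell_N\to\infty$ and $n(u)=\lceil Ne^{-u\ell}\rceil$. If $\ell=o(\log N)$, then, in the uniform topology,
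\[
\Big(\frac1{\sqrt\ell}\log\frac1{\cE_{N-n(u)}(H)}\Big)_{0\le u\le1}\ \Longrightarrow\ \Big(\max_{s\le u}\mathcal B_s\Big)_{0\le u\le1}.
\]
For $H^\eta$ with $\eta\ge N^{-1/8}$, and for $G$, this holds in the full range $\ell\le\log N$.
\end{theorem}

\begin{corollary}\label{c.levy}
If $\delta\to0$ and $\log(1/\delta)=o(\sqrt{\log N})$, then $\P(T_\delta(H)<N)\to1$ and
\[
\frac1{\log^2(1/\delta)}\log\frac N{N-T_\delta(H)}\ \Longrightarrow\ \frac1{Z^2}.
\]
If $\log(1/\delta)/\sqrt{\log N}\to x\in(0,\infty]$ and $\eta\ge N^{-1/8}$, then for $0<u\le1$,
\[
\P\big(T_\delta(H^\eta)\le N-N^{1-u}\big)\to\P\big(|Z|\ge x/\sqrt u\big).
\]
\end{corollary}

Finally, let $\chi_n,\chi_n'$ be independent chi variables with $n$ degrees of freedom, and set
\[
S_N=\sum_{n=2}^N\log\frac{\chi_n}{\chi_n'} .
\]

\begin{theorem}\label{t.last}
For every $N\ge1$, the variable $\cE_{N-1}(G)$ has the law of $1/\cosh S_N$. If $\eta\ge N^{-1/8}$, then uniformly in $\delta\in(0,1)$,
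\[
\P\big(T_\delta(H^\eta)=N\big)=\P(\cosh S_N<1/\delta)+O(N^{-c}).
\]
For fixed $\delta$, this probability is asymptotic to $\arccosh(1/\delta)\sqrt{2/(\pi\log N)}$.
\end{theorem}

\subsection{Outline of the proofs}

The polynomials in \eqref{e.def} have degree comparable to $N$, so they see individual singular values throughout the spectrum. Local universality therefore does not apply directly. The proof has three parts.

\begin{itemize}
\item We pass to the dual $\ell^1$ problem and move its optimal set of nodes from one spectrum to another. A multiplier of small degree removes the nodes far from the origin and those that nearly collide. This reduces the comparison to the small singular values. The idea of localizing an extremal polynomial comes from the theory of Christoffel functions, see \cite{Lub09}.

\item For Theorem \ref{t.smooth} we match about $N^{0.73}$ singular values and all their gaps, using the sharp relaxation estimate of \cite{Wan22}. For Theorem \ref{t.univ} a small power of $N$ suffices, and a moment comparison removes the Gaussian component.

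\item In the Gaussian case we use that $Z^{-2}$ is stable of index $1/2$. This converts the $\ell^1$ norms of the dual problem into $\ell^2$ norms in the bidiagonal model, which can be computed. The orthogonal polynomials of that model also control the exponential types in Theorem \ref{t.limit}.
\end{itemize}

\subsection{Notation and organization}

We fix $\eps=10^{-5}$. Constants $C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. An event is overwhelming if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec Y$ if $X\le N^\rho Y$ is overwhelming for every $\rho>0$. The symbol $\cC$ denotes a positive random variable that is tight as $N\to\infty$. It may change from line to line and depend on fixed parameters. We set
\[
H_t=e^{-t/2}H+\sqrt{1-e^{-t}}\,G',\qquad d_j=N^{-2/3}(N+1-j)^{-1/3},
\]
and define $\gamma_j$ by $\int_0^{\gamma_j}\rho_{\rm sc}=j/(2N)$, where $\rho_{\rm sc}(x)=\sqrt{(4-x^2)_+}/(2\pi)$. Then $\gamma_j-\gamma_{j-1}$ is comparable to $d_j$ and is at least $\pi/(2N)$.

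Section \ref{s.app} records consequences for algorithms. Sections \ref{s.smooth} and \ref{s.univ} prove Theorems \ref{t.smooth} and \ref{t.univ}. Section \ref{s.final} proves Theorems \ref{t.BM} and \ref{t.last}, and Section \ref{s.limit} proves Theorem \ref{t.limit}. Appendix \ref{a.aux} states the random matrix results that we quote. The other appendices contain deferred proofs.

\section{Applications to Iterative Algorithms}\label{s.app}

\subsection{Other Krylov methods and approximate inverses}

The minimax in \eqref{e.def} is also the worst-case relative residual of MINRES for $W\bx=\bc$, and of LSQR for $H\bx=\mathbf b$. In each case the squared relative error is $\min_p\sum_jw_jp(\lambda_j)^2$, where the probability vector $w$ can be chosen freely through the right-hand side. All our theorems therefore apply to these methods. Since $\cE_k=\min_p\|p(W)\|$, they also describe the least degree, $T_\delta-1$, of a polynomial $s$ with $\|I-s(W)W\|\le\delta$.

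\subsection{Fixed and worst right-hand sides}

For $G$ and a fixed right-hand side, the relative error after $N-1$ iterations is $N^{-1/2+o(1)}$ in probability. This follows from \cite[Theorem 1.2]{PT23}, or from \eqref{e.energy} below. By Theorem \ref{t.last}, the worst right-hand side leaves an error $N^{-o(1)}$. Tests with an independent right-hand side thus underestimate the worst-case error at this step by a factor close to $\sqrt N$.

\section{Smoothed Analysis of the Convergence Curve}\label{s.smooth}

\subsection{The dual problem}

For $0<x_1\le\dots\le x_N$, define $\cE_k(x)$ by \eqref{e.def} with $\lambda_j=x_j^2$. For $j\in S\subset\{1,\dots,N\}$ put
\[
L_j^S(x)=\prod_{i\in S\setminus\{j\}}(1-\lambda_j/\lambda_i)^{-1},
\]
and omit $S$ when it is the full index set. If the nodes in $S$ are distinct and $\deg F<|S|$, then
\begin{equation}\label{e.pf}
\frac{F(\lambda)}{\prod_{i\in S}(1-\lambda/\lambda_i)}=\sum_{j\in S}\frac{L_j^S\,F(\lambda_j)}{1-\lambda/\lambda_j}.
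\end{equation}
This remains true with repeated nodes if $F$ is divisible by the product of all the corresponding factors and their terms are omitted. The next lemma is classical, see \cite{Gre79,LT04}, and \cite{Bor02} for the analogous duality of orthogonal polynomials.

\begin{lemma}\label{l.dual}
{\rm(a)} If $\cE_k(x)>0$, there is a set $S$ of $k+1$ distinct nodes with $1/\cE_k(x)=\sum_{j\in S}|L_j^S(x)|$.

{\rm(b)} Let all nodes be distinct and $k<N$. The vectors $m$ such that $\sum_jm_jp(\lambda_j)=p(0)$ whenever $\deg p\le k$ are exactly $m_j=L_jq(\lambda_j)$, with $\deg q\le N-1-k$ and $q(0)=1$. Moreover
\begin{equation}\label{e.dual}
\frac1{\cE_k}=\min_{\deg q\le N-1-k,\ q(0)=1}\ \sum_j|L_jq(\lambda_j)|.
\end{equation}
The minima in \eqref{e.def} and \eqref{e.dual} are attained by polynomials with only positive zeros.
\end{lemma}

\begin{proof}
The number $1/\cE_k$ is the norm of $p\mapsto p(0)$ for the maximum norm on the distinct nodes. By Hahn--Banach it is the least $\ell^1$ norm of a vector $m$ representing this functional. There are $k+1$ linear constraints, so some minimizer is supported on a set $S$ of $k+1$ nodes. Then $m_j=L_j^S$, which proves (a).

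In (b), formula \eqref{e.pf} with $F=pq$ shows that each $(L_jq(\lambda_j))_j$ is a representing vector. Both affine spaces have dimension $N-1-k$, so they coincide. The minimizer above corresponds to $q=\prod_{i\notin S}(1-\lambda/\lambda_i)$. An optimal $p$ has on $S$ the signs of $L_j^S$, which alternate, so it has $k$ positive zeros.
\end{proof}

We will use the polynomial
\[
D_{r,A}(\lambda)=\frac{\sin((2r+1)\phi)}{(2r+1)\sin\phi},\qquad \lambda=A^2\sin^2\phi .
\]
It has degree $r$, positive zeros, and value $1$ at the origin. It satisfies
\begin{equation}\label{e.D}
|D_{r,A}(\lambda)|\le\min\Big(1,\frac A{(2r+1)\sqrt\lambda}\Big)\ \text{ on }[0,A^2],\qquad |D_{r,A}(\lambda)|\le\Big(\frac{4\lambda}{A^2}\Big)^r\ \text{ on }[A^2,\infty).
\end{equation}

\subsection{Localization at the hard edge}

Call a nondecreasing sequence $x$ \emph{rigid} if $x_1\ge N^{-2}$ and $|x_j-\gamma_j|\le N^\eps d_j$ for all $j$. Call $j$ \emph{isolated} in $x$ if $|x_i-x_j|\ge N^{-4}$ for all $i\ne j$.

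\begin{proposition}\label{p.local}
Let $N^{10\eps}\le I\le J\le N/2$. Let $x,y$ be rigid, each with its first $J$ entries distinct, and suppose that
\[
\theta:=N^{2\eps}\frac IJ+\max_{j\le I}\sum_{i\le J,\ i\ne j}\Big|\log\frac{1-x_j^2/x_i^2}{1-y_j^2/y_i^2}\Big|\le1 .
\]
Let $\Delta$ be an integer with
\[
\Delta\ge N^{1+5\eps}/I+N^{0.35}+\sum_{j\text{ not isolated in }x}\lceil3/x_j\rceil .
\]
Then $\cE_{k+\Delta}(y)\le(1+C\theta)\,\cE_k(x)$ for all $k\ge0$. If all indices are isolated in $x$, $I\ge N^{0.71}$ and $k\ge N-N^{0.4}$, the inequality also holds with $\Delta=0$.
\end{proposition}

We need three estimates, proved in Appendix \ref{a.smooth}.

\begin{lemma}\label{l.weights}
In this setting, let $y$ have distinct values on $S$, and let $j\in S$ be isolated in $x$. Then
\begin{align}
|L_j^S(x)|&\le(1+C\theta)\,|L_j^S(y)|\qquad\text{if }j\le I,\label{e.w1}\\
|L_j^S(x)|&\le\exp(N^{1+3\eps}d_j)\,|L_j^S(y)|,\label{e.w2}\\
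|L_j(x)|&\le\exp(N^{3\eps}-Nx_j^2/5).\label{e.w3}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p.local}]
We may assume $\cE_{k+\Delta}(y)>0$. Let $S$ be the set of $k+\Delta+1$ nodes given by Lemma \ref{l.dual}(a) for $y$. Let $\Phi$ be the product of the following polynomials, each equal to $1$ at the origin and bounded by $1$ on $[0,9]$.
\begin{itemize}
\item $D_{r,3}^{\lceil N^{4\eps}\rceil}$ with $r=\lceil5N/I\rceil$. For $j>I$ we have $x_j\ge I/N$, so its modulus at $x_j^2$ is at most $\exp(-N^{4\eps})$.
\item $(1-\lambda/9)^{\lfloor N^{0.35}\rfloor}$. For $j>N/2$ its value at $x_j^2$ is at most $\exp(-N^{0.34})$.
\item For each $j$ not isolated in $x$, the polynomial $\cos(2r\arcsin(\sqrt\lambda/A))$, with $r=\lceil3/x_j\rceil$ and $A=x_j/\sin(\pi/(4r))\ge3$. It has degree $r$ and vanishes at $x_j^2$.
\end{itemize}
Then $\deg\Phi\le\Delta$. Since $Nd_j\le2$ for $j\le N/2$ and $Nd_j\le N^{1/3}$ always, we have
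\[
|\Phi(x_j^2)|\le N^{-1}\exp(-N^{1+3\eps}d_j)\qquad(j>I).
\]
Let $p$ be optimal for $\cE_k(x)$. Apply \eqref{e.pf} at $\lambda=0$ to $F=p\Phi$ and the nodes $(x_j^2)_{j\in S}$. By \eqref{e.w1} and \eqref{e.w2},
\[
1\le\cE_k(x)\sum_{j\in S\text{ isolated in }x}|L_j^S(x)\Phi(x_j^2)|\le(1+C\theta)\frac{\cE_k(x)}{\cE_{k+\Delta}(y)} .
\]

For the last assertion take $\Delta=0$ and $\Phi=1$. At most $N^{0.4}$ indices lie outside $S$. For $j>I$, estimate \eqref{e.w3} gives
\[
|L_j^S(x)|=|L_j(x)|\prod_{i\notin S}|1-x_j^2/x_i^2|\le\exp(N^{3\eps}-N^{0.42}/5)\,(9N^4)^{N^{0.4}}\le N^{-2}.
\]
These terms add up to at most $N^{-1}\le\theta/\cE_k(y)$, and the same argument applies.
\end{proof}

\subsection{Proof of Theorem \ref{t.smooth}}

We use the following bound on gaps, also proved in Appendix \ref{a.smooth}.

\begin{lemma}\label{l.gap}
For $j<N$ and $0<\rho\le1$,
\[
\P\big(\sigma_1(H)>0,\ \sigma_{j+1}(H)-\sigma_j(H)\le\rho/N\big)\le N^\eps(\rho+N^{-1/2}).
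\]
For $H_t$ with $0<t\le\infty$, the right side can be replaced by $N^\eps\rho(1-e^{-t})^{-1/2}+N^{-10}$.
\end{lemma}

The error $\cE_k$ is scale invariant, and $H^\eta$ is a multiple of $H_t$ with $t=\log(1+\eta^2)\ge t_0:=N^{-1/4}/2$. In law, $H_t=(H_{t-t_0})_{t_0}$. Couple $x=\sigma(H_t)$ and $y=\sigma(G)$ by Lemma \ref{l.relax} at time $t_0$. Take $I=N^{0.71}$ and $J=\lfloor N^{0.73}\rfloor$.

By Lemmas \ref{l.gap} and \ref{l.rigid}--\ref{l.gauss}, the following hold with probability at least $1-N^{-0.009}$. Both sequences are rigid, all indices are isolated in both, and $y_1$ and the first $J$ gaps of $y$ exceed $N^{-1.74}$. Extend $x$ and $y$ as odd sequences. For distinct nonzero $i,j\in[-J,J]$, Lemma \ref{l.relax} gives
\[
\Big|\frac{x_i-x_j}{y_i-y_j}-1\Big|\le
\begin{cases}N^{-0.75+\eps},&|i-j|>N^{2\eps},\\ N^{-0.01+\eps},&|i-j|\le N^{2\eps}.\end{cases}
\]
The first case uses rigidity and the second uses the lower bound on gaps. These ratios include $(x_i+x_j)/(y_i+y_j)$ and $x_i/y_i$. Summing over $i$, we get $\theta\le N^{-0.009}$.

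Now apply Proposition \ref{p.local} to $(x,y)$ and to $(y,x)$, with $k=N-n$. For $n\le N^{0.4}$ we may take $\Delta=0$. For larger $n$ we may take $\Delta\le2N^{0.35}\le\lfloor N^{-c}n\rfloor$. This proves the theorem. \qed

\section{Quantitative Universality of the Iteration Count}\label{s.univ}

\subsection{Coupling the small singular values}

Set $\alpha=1/200$. The next lemma is a coupling form of the four moment method \cite{TV11}. Its proof is in Appendix \ref{a.univ}.

\begin{lemma}\label{l.couple}
There is a coupling such that, with probability at least $1-CN^{-\alpha}$,
\[
|\sigma_j(H)-\sigma_j(G)|\le3N^{-1-\alpha}\qquad\text{for all }j\le N^{\alpha/2}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{t.univ}}

Couple $x=\sigma(H)$ and $y=\sigma(G)$ in this way. Take $I=N^{\alpha/8}$ and $J=\lfloor N^{\alpha/4}\rfloor$. By Lemmas \ref{l.gap}, \ref{l.rigid} and \ref{l.gauss}, outside an event of probability $O(N^{-\alpha/40})$:
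\begin{itemize}
\item $y_1\ge N^{-1-\alpha/40}$, and the first $J$ gaps of $y$ exceed $N^{-1-\alpha/2}$;
\item both sequences are rigid, and every index is isolated in $y$;
\item the bound of Lemma \ref{l.couple} holds, so every $j\le J$ is isolated in $x$.
\end{itemize}
Each logarithm in the definition of $\theta$ is then $O(N^{-\alpha/2})$, so $\theta\le N^{-\alpha/10}$.

For $j>J$ we have $\lceil3/x_j\rceil\lesssim N/j$. By Lemma \ref{l.gap} and Markov's inequality, the sum of $N/j$ over the indices not isolated in $x$ is at most $N^{3/4}$, outside a further event of probability $N^{-1/5}$. Hence Proposition \ref{p.local} applies in both directions with $\Delta\le N^{1-\alpha/10}$.

Both condition numbers are $O(N^{1+\alpha/40})$. By \eqref{e.cheb}, another $O(1+\kappa\sqrt\theta)=O(N^{1-\alpha/40})$ iterations absorb the factor $1+C\theta$. Thus, for all $k$,
\begin{equation}\label{e.shift}
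\cE_{k+\lfloor N^{1-c}\rfloor}(H)\le\cE_k(G),\qquad \cE_{k+\lfloor N^{1-c}\rfloor}(G)\le\cE_k(H).
\end{equation}
The theorem follows. \qed

\section{The Final Iterations}\label{s.final}

\subsection{The bidiagonal model and a stable identity}

In this section and the next, $\lambda_j$ and $L_j$ refer to $G$. Index vectors by $0,\dots,N-1$. By \cite{Sil85,DE02}, $G^\top G$ is orthogonally equivalent to $M=B^\top B$, where $B$ is upper bidiagonal with independent entries
\[
B_{ii}=a_i=\chi_{N-i}/\sqrt N,\qquad B_{i,i+1}=b_i=\chi'_{N-i-1}/\sqrt N .
\]
The spectral measure of $M$ at $e_0$ is $\sum_jw_j\delta_{\lambda_j}$ with $w_j=g_j^2/|g|^2$. Here $g$ is a standard Gaussian vector independent of the spectrum, and we may take $|g|$ independent of $B$.

Let $\pi_i$ be the orthonormal polynomials of this measure. Put $v_i=\pi_i(0)$ and $K_k=\sum_{i\le k}v_i^2$. The three-term recurrence and forward substitution give
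\begin{equation}\label{e.v}
v_0=1,\quad v_{i+1}=-\frac{a_i}{b_i}v_i,\quad Mv=a_{N-1}^2v_{N-1}e_{N-1},\quad (B^{-\top}u)_i=\frac1{a_iv_i}\sum_{l\le i}v_lu_l .
\end{equation}
For the right-hand side $e_0$, the squared CG error is $(M^{-1})_{00}-(M_k^{-1})_{00}$, where $M_k$ is the leading $k\times k$ block. Hence
\begin{equation}\label{e.energy}
\|\bx-\bx_k\|_M^2=\sum_{i\ge k}(a_iv_i)^{-2}.
\end{equation}

\begin{lemma}\label{l.stable}
Let $q$ be a polynomial that depends only on the spectrum. Conditionally on the spectrum,
\[
\frac{\|q(M)v\|}{|g|}\ \overset{d}{=}\ \frac1{|Z|}\sum_j|L_jq(\lambda_j)| .
\]
\end{lemma}

\begin{proof}
The unit eigenvectors of $M$ are $\psi_j=\sqrt{w_j}\,(\pi_i(\lambda_j))_i$. The vector with entries $w_j\sum_i\pi_i(0)\pi_i(\lambda_j)$ represents evaluation at $0$ in degree $N-1$, so its entries are $L_j$. Thus $\langle v,\psi_j\rangle=L_j/\sqrt{w_j}$, and
\[
\|q(M)v\|^2/|g|^2=\sum_jL_j^2q(\lambda_j)^2/g_j^2 .
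\]
Take Laplace transforms and use $\E\exp(-s^2/(2Z^2))=e^{-|s|}$.
\end{proof}

\subsection{Proof of Theorem \ref{t.last}}

Let $\varphi_N(s)=\E\exp(-s/\cE_{N-1}(G))$ for $s>0$. By \eqref{e.dual}, $1/\cE_{N-1}=\sum_j|L_j|$. Lemma \ref{l.stable} with $q=1$ gives
\[
\varphi_N(s)=\E\exp\Big(-\frac{s^2K_{N-1}}{2|g|^2}\Big).
\]
By \eqref{e.v}, $K_{N-1}=1+(\chi_N/\chi'_{N-1})^2K'$, where $K'$ is the corresponding sum for an independent model of size $N-1$. Integrating out $K'$ and $\chi'_{N-1}$, we obtain
\begin{equation}\label{e.rec}
\varphi_N(s)=\E\big[e^{-s^2/(2U^2)}\varphi_{N-1}(sV/U)\big],\qquad \varphi_1(s)=e^{-s},
\end{equation}
where $U,V$ are independent copies of $\chi_N$. We claim that for every real $y$,
\begin{equation}\label{e.boug}
\E\exp\Big(-\frac{s^2}{2U^2}-s\frac VU\cosh y\Big)=\E\exp\Big(-s\cosh\Big(y+\log\frac VU\Big)\Big).
\end{equation}
In the variables $x=UV$ and $r=\log(V/U)$, the density of $(U,V)$ is proportional to $x^{N-1}e^{-x\cosh r}$. For fixed $x$, the $r$-integral on each side has the form $\int\exp(-\tfrac12(A_-e^{-r}+A_+e^r))\,dr$. On the left and on the right, respectively,
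\[
(A_-,A_+)=(x,\ x+s^2/x+2s\cosh y),\qquad (A_-,A_+)=(x+se^{-y},\ x+se^y).
\]
The integral depends only on $A_-A_+$, which equals $x^2+s^2+2xs\cosh y$ in both cases. This proves \eqref{e.boug}. By \eqref{e.rec} and induction, $\varphi_N(s)=\E e^{-s\cosh S_N}$, which is the first assertion. The identity is a discrete relative of the formulas of Bougerol \cite{Bou83} and Dufresne \cite{Duf01} for $\int_0^te^{2\mathcal B_s}ds$.

The product formula for the gamma function gives
\[
\E e^{\i tS_N}=\prod_{n=2}^N\frac{|\Gamma((n+\i t)/2)|^2}{\Gamma(n/2)^2}=\prod_{n=2}^N\prod_{j\ge0}\Big(1+\frac{t^2}{(n+2j)^2}\Big)^{-1}.
\]
Since $\sum_{n,j}(n+2j)^{-2}=\frac12\log N+O(1)$, the variance is $\log N+O(1)$, and the value at $t/\sqrt{\log N}$ tends to $e^{-t^2/2}$. The product is at most $e^{-ct^2\log N}$ for $|t|\le1$, and at most $CN^{-c}t^{-2}$ for $|t|\ge1$. So the density of $S_N/\sqrt{\log N}$ converges uniformly to the normal density. This gives the stated asymptotics of $\P(|S_N|<\arccosh(1/\delta))$.

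For an invertible matrix, $T_\delta=N$ means $\cE_{N-1}>\delta$. The statement for $H^\eta$ now follows from Theorem \ref{t.smooth} with $n=1$, after decreasing $c$. Indeed, the density of $S_N$ is bounded, and a factor $1+N^{-c}$ changes $\arccosh$ by $O(N^{-c/2})$. \qed

\subsection{The Brownian regime}

Set $X_n=\log|v_{N-n}|-\frac12\log(N/n)$ for $1\le n\le N$. By \eqref{e.v},
\begin{equation}\label{e.KX}
\frac{K_{N-n}}N=\sum_{r=n}^N\frac{e^{2X_r}}r,\qquad (a_{N-n}v_{N-n})^2=\frac{\chi_n^2}ne^{2X_n}.
\end{equation}
We have $X_N=0$ and $\E X_n=O(1)$. The increments $X_{r-1}-X_r$ are independent, with variance $r^{-1}+O(r^{-2})$ and fourth central moment $O(r^{-2})$. By the invariance principle, $X_{n(u)}/\sqrt\ell\Rightarrow\mathcal B_u$ in the notation of Theorem \ref{t.BM}. Kolmogorov's inequality on dyadic ranges of $\log(N/n)$, and the tails of chi variables, give
\begin{equation}\label{e.tight}
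|X_n|\le\cC(1+\log(N/n))^{2/3},\qquad \cC^{-1}\le\chi_n^2/n\le\cC\qquad(1\le n\le N).
\end{equation}

\begin{proposition}\label{p.max}
If $n\ge1$ and $\ell=\log(N/n)\to\infty$, then
\[
\log\frac1{\cE_{N-n}(G)}=\max_{r\ge n}X_r+o_\P(\sqrt\ell).
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.} Let $q$ be the minimizer in \eqref{e.dual}, of degree at most $n-1$. By \eqref{e.v}, $M^rv$ is supported on the last $r$ coordinates for $r\ge1$. So $q(M)v$ agrees with $v$ in coordinates $0,\dots,N-n$, and $\|q(M)v\|^2\ge K_{N-n}$. Lemma \ref{l.stable} gives
\[
\log(1/\cE_{N-n})\ge\tfrac12\log(K_{N-n}/N)-O_\P(1).
\]
By the invariance principle, $X_r$ stays within $o_\P(\sqrt\ell)$ of its maximum over $r\ge n$ while $\log r$ ranges over some interval of length one in $[\log n,\log N]$. The lower bound follows from \eqref{e.KX}.

\emph{Upper bound.} Fix $\rho\in(0,1)$ and let $n'=\lceil ne^{-\rho\ell}\rceil$. We find a deterministic $q$, of degree at most $n-1$ and with $q(0)=1$, such that with probability tending to one
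\begin{equation}\label{e.up}
\|q(M)v\|\le\sqrt{K_{N-n'}}+\cC\sqrt N .
\end{equation}
If $n\le e^{\rho\ell}$, then $n'=1$ and we take $q=1$. Otherwise take $q=D_{n-1,A}$ with $A^2=128n/N$. Let $v''$ be the restriction of $v$ to the coordinates beyond $N-n'$. By \eqref{e.D},
\[
\|q(M)v\|\le\|v-v''\|+\frac A{2n-1}\|B^{-\top}v''\|+\Big(\frac4{A^2}\Big)^{n-1}\|M^{n-1}v\| .
\]
The first term is $\sqrt{K_{N-n'}}$. By \eqref{e.v}, \eqref{e.KX} and \eqref{e.tight}, the square of the second is at most
\[
\frac C{Nn}\sum_{r<n'}\frac{K_{N-r}^2}{(a_{N-r}v_{N-r})^2}\le\frac{\cC N}n\sum_{r<n'}\Big(\frac Nr\Big)^{\rho/2}\le\cC N\,\frac{n'}n\Big(\frac N{n'}\Big)^{\rho/2}\le\cC N .
\]
For the third term, with probability tending to one all $\chi_r,\chi_r'$ with $r\le n$ are at most $2\sqrt n$. Only these entries occur in $a_{N-1}^2M^{n-2}e_{N-1}$. So $\|M^{n-1}v\|\le(16n/N)^{n-1}|v_{N-1}|$, and the third term is at most $2^{1-n}|v_{N-1}|\le\cC\,2^{-n}N$. This tends to zero, because $N=ne^\ell\le n^{1+1/\rho}$. We have proved \eqref{e.up}.

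Now \eqref{e.dual}, Lemma \ref{l.stable} and \eqref{e.KX} give
\[
\log(1/\cE_{N-n})\le\max_{r\ge n'}X_r+O_\P(\log\ell).
\]
By Doob's inequality, $\E\max_{n'\le r\le n}|X_r-X_n|^2\lesssim\rho\ell+1$. Let $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.BM} and Corollary \ref{c.levy}]
For $G$, the proposition and the invariance principle give convergence of finite-dimensional laws. The processes are monotone and the limit is continuous, so the convergence is uniform.

Changing $n$ by a factor $2$ changes $\max_{r\ge n}X_r$ by $O_\P(1)$. For $n\le N/2$, Theorem \ref{t.smooth} gives
\[
\tfrac12\cE_{N-\lceil n/2\rceil}(G)\le\cE_{N-n}(H^\eta)\le2\,\cE_{N-2n}(G)
\]
with probability tending to one. By \eqref{e.shift}, the same holds for $H$ when $n=N^{1-o(1)}$. This proves the theorem.

For the corollary, use that $T_\delta\le k$ is equivalent to $\cE_k\le\delta$, and that $\max_{s\le u}\mathcal B_s$ has the law of $\sqrt u\,|Z|$. Take $\ell=s\log^2(1/\delta)$ with $s>0$ fixed in the first part, and $\ell=\log N$ in the second.
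\end{proof}

\section{The Limit Law at a Fixed Tolerance}\label{s.limit}

By Theorem \ref{t.univ} it suffices to consider $G$. For a polynomial $p$ write $\tilde p(z)=p(z^2/N^2)$. Define
\[
\zeta_N(z)=\prod_{j\le N}\Big(1-\frac{z^2}{N^2\lambda_j}\Big),\qquad \zeta(z)=\prod_{j\ge1}\Big(1-\frac{z^2}{\xi_j^2}\Big).
\]

\subsection{Growth of the extremal polynomials}

\begin{lemma}\label{l.weyl}
We have $N\sigma_j\ge j/\cC$ for all $j$. Consequently $\zeta_N\Rightarrow\zeta$ locally uniformly. Almost surely, $\log\zeta(\i x)/x\to2$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Write $\zeta_N(\i x)=\sum_r\mathsf e_rx^{2r}$. Here $\mathsf e_r$ is the sum of the principal $r\times r$ minors of $(N^2G^\top G)^{-1}$. By Schur complements, each minor has the law of $N^{-r}\prod_{i=1}^r\chi_i^{-2}$.

If two columns of $G$ are deleted, the product runs over $3\le i\le r+2$ instead, and the minor has mean $N^{-r}/r!$. So the corresponding function $\zeta_N^\circ$ satisfies $\E\zeta_N^\circ(\i x)\le\sum_rx^{2r}/r!^2\le e^{2x}$. Interlacing gives $\zeta_N(\i x)\le(1+x^2/(N^2\lambda_1))^2\zeta_N^\circ(\i x)$. By Markov's inequality at integer $x$ and Lemma \ref{l.gauss},
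\[
\zeta_N(\i x)\le\cC(1+x)^6e^{2x}\qquad(x\ge0).
\]
Since $\zeta_N(\i N\sigma_j)\ge2^j$, we get $N\sigma_j\ge j/\cC$. This controls the tails of the products and yields their convergence. It also passes the upper bound to $\zeta$.

By concavity, $\log\mathsf e_r$ is at least $\log\binom Nr$ plus the average logarithm of the minors. This average has mean at least $-\log(N^rr!)$ and variance $O(\log(r+1))$. Letting $N\to\infty$, the $r$th coefficient of $\zeta(\i x)$ is at least $e^{-r^{2/3}}/r!^2$, except with probability $O(r^{-4/3}\log(r+1))$. Apply Borel--Cantelli and take $r=\lfloor x\rfloor$.
\end{proof}

For $0<\tau<1$, let $\zeta_N^\tau$ be defined like $\zeta_N$, from the squared singular values of the trailing block of $B$ of size $N'=N-\lfloor\tau N\rfloor$. This block is a rescaled model of size $N'$, so
\begin{equation}\label{e.scale}
\zeta_N^\tau(z)\ \overset d=\ \zeta_{N'}\big(z\sqrt{N'/N}\big).
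\end{equation}

\begin{lemma}\label{l.growth}
Fix $0<\tau'<\tau<\tau''<1$. Let $p,q$ be the extremal polynomials of Lemma \ref{l.dual}(b) in degree $\lfloor\tau N\rfloor$. On the event $\lambda_N\le9$, for all complex $z$ and $x=|z|$,
\[
|\tilde p(z)|\le\cC(1+x)^6\,\frac{\zeta_N(\i x)}{\zeta_N^{\tau''}(\i x)},\qquad |\tilde q(z)|\le\frac{\cC(1+x)^6}{\cE_{\lfloor\tau N\rfloor}}\,\zeta_N^{\tau'}(\i x).
\]
\end{lemma}

\begin{proof}
Since the zeros are positive, it suffices to take $z=\i x$. If $\deg F_1+\deg F_2<N$, then \eqref{e.pf} gives
\begin{equation}\label{e.pair}
|\tilde F_1(\i x)\tilde F_2(\i x)|\le\zeta_N(\i x)\,\max_j|F_1(\lambda_j)|\sum_j|L_jF_2(\lambda_j)| .
\end{equation}
We construct test polynomials to pair with $p$ and $q$.

Let $\tau_*\in\{\tau',\tau''\}$ and $k=\lfloor\tau_*N\rfloor$. Set $P=K_k^{-1}\sum_{i\le k}\pi_i(0)\pi_i$, so that $P(0)=1$ and $\sum_jw_jP(\lambda_j)^2=1/K_k$. The vector $(K_kw_jP(\lambda_j))_j$ represents evaluation at $0$ in degree $k$. By Lemma \ref{l.dual}(b) it equals $(L_jQ(\lambda_j))_j$ for some $Q$ of degree at most $N-1-k$.

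By \eqref{e.KX} and \eqref{e.tight}, $\cC^{-1}\le K_k/N\le\cC$. A union bound gives $j^{-4}/\cC\le Nw_j\le\cC j^2$. Therefore
\[
|P(\lambda_j)|\le(w_jK_k)^{-1/2}\le\cC j^2,\qquad |L_jQ(\lambda_j)|\le(w_jK_k)^{1/2}\le\cC j .
\]
Let $D=D_{\lfloor\rho N\rfloor,3}$, where $\rho=\frac14\min(\tau-\tau',\tau''-\tau)$. Then $\tilde D(\i x)\ge1$, and $|D(\lambda_j)|\le\cC/j$ by \eqref{e.D} and Lemma \ref{l.weyl}. Hence
\begin{equation}\label{e.tests}
\max_j|(PD^3)(\lambda_j)|\le\cC,\qquad \sum_j|L_j(QD^3)(\lambda_j)|\le\cC .
\end{equation}

It remains to bound $\tilde P$ and $\tilde Q$ from below. Put $\Pi=1+x^2/(N^2\lambda_1)$. The zeros of the kernel polynomial $P$ interlace those of $\pi_k$ and exceed $\lambda_1$ \cite[Section I.7]{Chi78}. The zeros of $\pi_k$ are the squared singular values of the leading $k\times k$ block of $B$. Setting $b_{k-1}=0$ is a rank one change that splits $B$ into its leading and trailing blocks. Their singular values are at least $\sigma_1$, because their inverses are blocks of $B^{-1}$. So the counting functions of the positive zeros of $\tilde P\zeta_N^{\tau_*}$ and of $\zeta_N$ vanish below $N\sigma_1$ and differ by at most $2$. Integration by parts gives
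\[
\Pi^{-2}\le\tilde P(\i x)\zeta_N^{\tau_*}(\i x)/\zeta_N(\i x)\le\Pi^2 .
\]
Also, by \eqref{e.pf},
\[
\frac{\tilde P(\i x)\tilde Q(\i x)}{\zeta_N(\i x)}=\sum_j\frac{K_kw_jP(\lambda_j)^2}{1+x^2/(N^2\lambda_j)}\ge\Pi^{-1},
\]
so $\tilde Q(\i x)\ge\Pi^{-3}\zeta_N^{\tau_*}(\i x)$. Now apply \eqref{e.pair} and \eqref{e.tests} to the pair $(p,QD^3)$ with $\tau_*=\tau''$, and to $(PD^3,q)$ with $\tau_*=\tau'$.
\end{proof}

\subsection{Proof of Theorem \ref{t.limit}}

Put $s(\tau)=2-2\sqrt{1-\tau}$. By Skorokhod's theorem, every subsequence has a further subsequence that can be realized so that the following hold almost surely: $N\sigma_j\to\xi_j$ for all $j$; $\lambda_N\le9$ eventually; and, for all rational parameters, the functions $\zeta_N,\zeta_N^\tau$ converge locally uniformly and the constants in Lemma \ref{l.growth} stay bounded. By \eqref{e.scale} and Lemma \ref{l.weyl}, the limit of $\zeta_N^\tau(\i x)$ is $\exp((2-s(\tau)+o(1))x)$ as $x\to\infty$. Fix such a realization and a rational $\tau\in(0,1)$.

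\emph{Step 1: if $T_\delta\le\tau N$ infinitely often, then $\Sigma_\delta\le s(\tau)$.} Along these $N$, Lemma \ref{l.growth} and Montel's theorem give a limit point $f$ of $\tilde p$. It is even, $f(0)=1$, and $|f(\xi_j)|\le\delta$. Its type is at most $s(\tau'')$ for every rational $\tau''>\tau$.

\emph{Step 2: if $T_\delta>\tau N$ infinitely often, then $\Sigma_\delta\ge s(\tau)$.} Along these $N$ we have $\sum_j|L_jq(\lambda_j)|\le1/\delta$. Pass to a further subsequence on which $\tilde q\to q_\infty$ and $L_jq(\lambda_j)\to m_j$ for every $j$. Then $q_\infty(0)=1$ and $\sum_j|m_j|\le1/\delta$. By Lemma \ref{l.growth}, the type of $q_\infty$ is at most $2-s(\tau)$. By \eqref{e.pf}, $q_\infty/\zeta$ has the same principal parts at $\pm\xi_j$ as $m_j/(1-z^2/\xi_j^2)$.

Suppose some $f$ in the definition of $\Sigma_\delta$ has type less than $s(\tau)$. Multiplying by $\sin(\rho z)/(\rho z)$ with small $\rho$, we may assume $\sup_j|f(\xi_j)|<\delta$. The function
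\[
F(z)=\frac{f(z)q_\infty(z)}{\zeta(z)}-\sum_j\frac{m_jf(\xi_j)}{1-z^2/\xi_j^2}
\]
is entire. Since $|\zeta(z)/(1-z^2/\xi_j^2)|\le\zeta(\i|z|)$, the product $F\zeta$ has finite exponential type. So does $F$, as an entire quotient of two such functions \cite{Lev96}.

On the four rays $\arg z=\pm\pi/2\pm\phi$, with $0<\phi<\pi/4$, we have $|\zeta(z)|\ge\zeta(\i|z|\sqrt{\cos2\phi})$. The type of $fq_\infty$ is less than $2$. For small $\phi$, Lemma \ref{l.weyl} and dominated convergence therefore show that $F\to0$ along these rays. They divide the plane into sectors of opening less than $\pi$. By the Phragm\'en--Lindel\"of and Liouville theorems, $F\equiv0$. At $z=0$ this gives $1=\sum_jm_jf(\xi_j)$, whereas the sum has modulus less than $1$. This contradiction proves Step 2.

We have $T_\delta\le N$, and $\Sigma_\delta\le2$ by the choice $f=\zeta$. The two steps thus give $T_\delta/N\to s^{-1}(\Sigma_\delta)=\Theta_\delta$.

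It remains to check the properties of the limit. By \eqref{e.energy}, \eqref{e.KX} and \eqref{e.tight}, we have $1-\cE_k^2\le\cC k/N$ for $k\le N/2$. Hence $\Theta_\delta>0$ almost surely. By Theorem \ref{t.BM}, $\cE_{N-n}(G)\to0$ in probability whenever $1\le n=o(N)$. Hence $\Theta_\delta<1$ almost surely. Finally, \eqref{e.cheb} gives $\Theta_\delta\lesssim\arccosh(1/\delta)/\xi_1$, and $\xi_1$ has unbounded support by Lemma \ref{l.gauss}. So $\Theta_\delta$ is not constant. \qed

\appendix

\section{Auxiliary Results}\label{a.aux}

Let $\widetilde H=\left(\begin{smallmatrix}0&H^\top\\H&0\end{smallmatrix}\right)$ and $R(z)=(\widetilde H-z)^{-1}$. The first result collects the local law and its usual consequences.

\begin{lemma}[{\cite[Theorem 1.1]{AEK14}, \cite[Lemma 3.1]{Wan22}}]\label{l.rigid}
Assume \eqref{e.model}. For each $\rho>0$, $\max_{a,b}|R_{ab}(z)|\prec1$ uniformly in $|z|\le10$ with $\operatorname{Im}z\ge N^{-1+\rho}$. All unit singular vectors have maximum norm $\prec N^{-1/2}$, and $|\sigma_j-\gamma_j|\prec d_j$.
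\end{lemma}

The second is the relaxation estimate of Wang, which builds on the method of Bourgade \cite{Bou22}. Its coupling drives two singular value flows by the same Brownian motions. In particular, $G$ is not the matrix $G'$ in the definition of $H_t$.

\begin{lemma}[{\cite[Proposition 3.2 and Lemma 3.7]{Wan22}}]\label{l.relax}
Assume \eqref{e.model} and $N^{-1/2}\le t<1$. There is a coupling for which $u_j=\sigma_j(H_t)-\sigma_j(G)$ and $u_{-j}=-u_j$ satisfy
\[
|u_i-u_j|\prec\frac{|i-j|}{N^2t},\qquad 1\le|i|,|j|\le N/2 .
\]
\end{lemma}

\begin{lemma}[\cite{Ede88,RR09}]\label{l.gauss}
We have $\P(N\sigma_1(G)\le x)\le Cx$. The sequence $(N\sigma_j(G))_j$ converges in finite-dimensional laws to a strictly increasing positive sequence $(\xi_j)$, and $\P(\xi_1>x)=e^{-x-x^2/2}$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.4]{EYY11}}]\label{l.match}
Assume \eqref{e.model}. For small $t$ there is a matrix $\widehat H$ satisfying \eqref{e.model}, with a constant independent of $t$, such that the entries of $\sqrt N\widehat H_t$ and $\sqrt NH$ have the same first three moments, and fourth moments that differ by $O(t)$.
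\end{lemma}

\section{Proofs for Section \ref{s.smooth}}\label{a.smooth}

\subsection{Proof of Lemma \ref{l.weights}}

We have
\[
\log\frac{|L_j^S(x)|}{|L_j^S(y)|}=\sum_{i\in S\setminus\{j\}}t_i,\qquad t_i=\log\frac{|1-y_j^2/y_i^2|}{|1-x_j^2/x_i^2|}.
\]
Let $j\le I$. The terms with $i\le J$ contribute at most $\theta$. For $i>J$, rigidity gives
\[
|t_i|\lesssim\Big|\frac{x_j^2}{x_i^2}-\frac{y_j^2}{y_i^2}\Big|\lesssim\frac{N^\eps I}{N^2\gamma_i^2}+\frac{N^\eps I^2d_i}{N^2\gamma_i^3}.
\]
The sum over $i>J$ is $O(N^\eps I/J)$. This proves \eqref{e.w1}.

For general $j$, write
\[
t_i=2\log\frac{x_i}{y_i}+\log\frac{|y_i-y_j|}{|x_i-x_j|}+\log\frac{y_i+y_j}{x_i+x_j}.
\]
If $i\le N^{2\eps}$ or $|i-j|\le N^{2\eps}$, then $t_i\le C\log N$, since $j$ is isolated and all entries lie in $[N^{-2},3]$. For the other $i$ we have $N^\eps d_i\ll\gamma_i$ and $N^\eps(d_i+d_j)\ll|\gamma_i-\gamma_j|$. Hence
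\[
|t_i|\lesssim N^\eps\Big(\frac{d_i}{\gamma_i}+\frac{d_i+d_j}{|\gamma_i-\gamma_j|}\Big).
\]
The terms containing $d_i$ are Riemann sums of size $O(\log N)$, and $\sum_{i\ne j}|\gamma_i-\gamma_j|^{-1}\lesssim N\log N$. Since $Nd_j\ge1$, this proves \eqref{e.w2}.

For \eqref{e.w3}, let $h_E(u)=\log\max(|u-E|,N^{-4})$. Then
\[
\log|L_j(x)|=\sum_{i,\pm}\big(h_0-h_{x_j}\big)(\pm x_i)+O(\log N).
\]
The total variation of $h_E$ on $[-3,3]$ is $O(\log N)$. By rigidity, the counting function of $(\pm x_i)$ is within $O(N^{2\eps})$ of that of the measure $2N\rho_{\rm sc}$. So
\[
\log|L_j(x)|=2N\big(U(0)-U(x_j)\big)+O(N^{2\eps}\log N),\qquad U(E)=\int\log|E-u|\,\rho_{\rm sc}(u)\,du .
\]
Finally, $U(E)-U(0)=E^2/4$ on $[0,2]$, and $U$ increases on $[2,3]$. \qed

\subsection{Proof of Lemma \ref{l.gap}}

We adapt the interlacing argument of Nguyen, Tao and Vu \cite{NTV17}. Let $\mathbf u_l,\mathbf v_l$ be the left and right singular vectors, and let $\mathbf h^\top$ be row $i$ of $H$. The $(j+1)$st eigenvalue $s^2$ of $W-\mathbf h\mathbf h^\top$ satisfies $\sigma_j\le s\le\sigma_{j+1}$. Choose a corresponding unit eigenvector $\mathbf w$ as a function of the other rows. For every $l$,
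\begin{equation}\label{e.row}
(\sigma_l^2-s^2)\langle\mathbf v_l,\mathbf w\rangle=\sigma_l\,\mathbf u_l(i)\,\langle\mathbf h,\mathbf w\rangle .
\end{equation}

Work on the event in the lemma. Call $i$ good if $\mathbf u_{j+1}(i)^2\ge1/(2N)$. By Lemma \ref{l.rigid}, with overwhelming probability there are at least $N^{1-\eps/3}$ good rows. For a good row, \eqref{e.row} with $l=j+1$ gives $\sqrt N|\langle\mathbf h,\mathbf w\rangle|\le3\rho$. For general $l$ it then gives
\[
|\langle\mathbf v_l,\mathbf w\rangle|\prec\min\big(1,(N|\sigma_l-s|)^{-1}\big).
\]
Summing over $l$, rigidity and delocalization yield $\|\mathbf w\|_\infty\prec N^{-1/2}$. Counting good rows, the probability in the lemma is thus at most
\[
N^{-1+\eps/3}\sum_i\P\Big(\sqrt N|\langle\mathbf h,\mathbf w\rangle|\le3\rho,\ \|\mathbf w\|_\infty\le N^{-1/2+\eps/3}\Big)+N^{-10}.
\]
Condition on the other rows. By Berry--Esseen, each term is $O(\rho+N^{-1/2+\eps/3})$. For $H_t$, the variable $\sqrt N\langle\mathbf h,\mathbf w\rangle$ has conditional density at most $(1-e^{-t})^{-1/2}$. \qed

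\section{Proof of Lemma \ref{l.couple}}\label{a.univ}

Let $t=N^{-1/4}$ and let $H'=\widehat H_t$ be given by Lemma \ref{l.match}. By Lemma \ref{l.relax}, we can couple $H'$ and $G$ so that $|\sigma_j(H')-\sigma_j(G)|\le N^{-3/2}$ for $j\le N^{\alpha/2}$, with overwhelming probability. It remains to couple $H$ and $H'$.

Put $h=N^{-1-\alpha}$ and $d=\lfloor N^{2\alpha}\rfloor$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
\[
Y_l(H)=\sum_j\psi(\sigma_j/h-l)=\tfrac12\operatorname{Tr}\psi(|\widetilde H|/h-l),\qquad1\le l\le d .
\]

\emph{Step 1: derivative bounds.} Consider a matrix whose entries are taken partly from $H$ and partly from an independent copy of $H'$. Let $\partial$ be the derivative in one entry. By the resolvent identity, the bound on $R_{ab}$ in Lemma \ref{l.rigid} persists uniformly when this entry is replaced by any number of modulus at most $N^{-1/3}$. The spectral theorem then gives $|R_{ab}(E+\i y)|\prec(N|y|)^{-1}$, simultaneously for $|E|\le1$ and $0<|y|\le1/N$. Hence $|\partial^r\operatorname{Tr}R|\prec N(N|y|)^{-r-1}$.

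Let $f$ be supported on an interval of length $O(h)$, with $\|f^{(k)}\|_\infty\lesssim h^{-k}$. It has an almost analytic extension supported in $|y|\le h$, whose $\bar\partial$ derivative is $O(|y|^7h^{-8})$. The Helffer--Sj\"ostrand formula gives $|\partial^r\operatorname{Tr}f(\widetilde H)|\prec(Nh)^{-r}$ for $1\le r\le5$. Each $Y_l$ is a sum of $O(d)$ such traces, so
\[
|\partial^rY_l|\prec N^{(r+2)\alpha},\qquad1\le r\le5 .
\]
Using $\|R\|\le1/|y|$ instead, these derivatives are always at most $N^C$. So the exceptional events contribute negligibly to expectations.

\emph{Step 2: replacement of entries.} Let $F:\mathbb R^d\to[0,1]$ be $1$-Lipschitz for the maximum norm. Mollify it at scale $N^{-\alpha}$ in each coordinate. This changes it by at most $N^{-\alpha}$, and makes its partial derivatives of order $r$ of size $O(N^{r\alpha})$. By the chain rule, the first five entry derivatives of the mollified $F(Y)$ are $\prec N^{30\alpha}$. Replace the $N^2$ entries one at a time and expand to fourth order. The first three moments cancel, so
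\[
|\E F(Y(H))-\E F(Y(H'))|\le2N^{-\alpha}+N^{31\alpha}(t+N^{-1/2})\le3N^{-\alpha}.
\]

\emph{Step 3: the coupling.} By Kantorovich duality for the metric $\min(1,\|\cdot\|_\infty)$, there is a coupling with $\|Y(H)-Y(H')\|_\infty<1$ outside an event of probability $3N^{-\alpha}$. Since counts are integers, we then have
\[
\#\{j:\sigma_j(H)\le lh\}\le\#\{j:\sigma_j(H')\le(l+1)h\}\qquad(1\le l\le d),
\]
and the same with $H$ and $H'$ exchanged. By rigidity, the first $N^{\alpha/2}$ singular values of both matrices lie below $dh$. They therefore differ by at most $2h$. Gluing the two couplings completes the proof. \qed

\end{document}
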